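\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Hiding exponential growth\\ from incoherent feedforward circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incoherent feedforward loop that divides its input by a filtered copy of
that input acts as a detector of exponential growth. This note asks whether an
input can grow exponentially and yet, by fluctuating, evoke a smaller mean
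response than a constant input does. When the inhibitory arm is a stable
positive linear network, its graph rules this out for all rate constants if and
only if it is a chain of at most three species. For such chains, the
steady-state condition for elimination in closed loop remains sufficient when a
bounded time-varying growth rate is replaced by its mean. If every path through
the arm has four or more species, the condition can fail even at a constant
growth rate, for suitable controller parameters and initial states. For $n$
identical stages in series, with $n$ sufficiently large, the worst case is found
exactly. It is approached by evenly spaced short bursts, which multiply the mean
response by an explicit factor asymptotic to $\sqrt{2\pi/n}$.
\end{abstract}

\section{Introduction}

This note concerns what an incoherent feedforward loop (IFFL) can fail to
detect. The system to be studied is:
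\begin{subequations}\label{sys}
\begin{align}
\dot x &= Ax+Bu\,,\qquad z=Cx \label{sysa}\\
\dot y &= c\,\frac{u}{z}-\delta y \label{sysb}\\
\dot u &= (\lambda-\kappa y)\,u\,. \label{sysc}
\end{align}
\end{subequations}
The input $u$ activates the output $y$ directly, and inhibits it through a
network of $n$ species $x=(x_1,\ldots,x_n)$, which we call the \emph{arm}. The
matrix $A$ is Hurwitz with nonnegative off-diagonal entries, the column $B$ and
the row $C$ are nonnegative, and $c,\delta,\kappa>0$. Initial conditions, and
hence solutions, are positive. We first treat $u$ as an external signal, and
afterwards close the loop with \eqref{sysc}, where $\lambda$ may depend on time
and may take either sign.

For $n=1$, $A=-a$, $B=b$, $C=1$, this is the circuit without autocatalysis
analyzed by Sontag \cite{S16}. In the immunological reading of \cite{S16,S17},
$u$ is a pathogen or tumor, $y$ an effector response, and $z$ a regulatory
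population. It is shown in \cite{S16} that $y\to c(a+\mu)/(b\delta)$ whenever
$\dot u/u\to\mu\ge0$, so that growth raises $y$ above its adapted value, and that
the closed loop eliminates $u$ when $\lambda<ac\kappa/(b\delta)$. For a
fluctuating input, the estimates given there involve only the extreme values of
$\dot u/u$.

Since killing in \eqref{sysc} depends on the time integral of $y$, it is natural
to ask: \emph{can an input grow exponentially while holding the mean of $y$ below
its adapted value?} We call such an input hidden. The single inhibitory variable
of \cite{S16} summarizes a process with several steps, and the answer turns out
to depend on how many steps there are.

Chains of one, two or three species have no hidden inputs. Every other graph has
them for some rate constants, and it has them for all rate constants if each path
through the arm has at least four species (Theorem~\ref{thm:graphs}). The same
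boundary between three and four appears in closed loop, where for suitable
parameters the loop itself can generate the fluctuations that allow escape
(Theorem~\ref{thm:closed}). For $n$ identical stages in series, the least mean
response is a fixed fraction $\gamma_n$ of the response to a pure exponential.
Our main quantitative result, Theorem~\ref{thm:long}, is that for all
sufficiently large $n$,
\[
\frac1{\gamma_n}\;=\;\max_{T>0}\ \frac{T^n}{(n-1)!}\sum_{j\ge1}j^{\,n-1}e^{-jT}
\;\sim\;\sqrt{\frac n{2\pi}}\,.
\]
This says that no waveform hides better than a train of evenly spaced impulses.
We do not compute how large $n$ must be. For the remaining $n\ge4$ we determine
$\gamma_n$ only within a factor $3/2$.

The underlying problem is to minimize the mean of $u/(k*u)$, where $k$ is the
impulse response of the arm. It has relatives in two other subjects. If $u$ is
read as incidence and $u/z$ as a transmission rate, it asks whether seasonal
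forcing can speed up an epidemic. The cases $n=1,2$ of
Proposition~\ref{prop:short} correspond to known averaging results for SIR and
SEIR models \cite{MM}; see also \cite{Sheffield}, which treats the SEIR model
through a logarithmic derivative. Averaging is known not to bound growth in
general \cite{BA,CGL}, and Lemma~\ref{lem:small} is a second-order test of the
kind used in \cite{BA,CGG,Sheremet}. If instead time is discrete and $k$ is a
uniform window, one obtains the cyclic sums of Shapiro and Diananda. Drinfeld
\cite{Drinfeld} found the best constant for windows of length two and Sadov
\cite{Sadov} gave bounds for all lengths; their constructions combine sparse
spikes with geometric stretches. A different comparison of periodic and constant
inputs to cascades, at equal mean input, is made in \cite{MasMar}. We are not
aware of an earlier classification of graphs for this problem, nor of an exact
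constant for a cascade with $\gamma_n<1$.

\begin{remark}\label{rem:graph}
The \emph{graph} of the arm has an edge $u\to x_i$ if $B_i>0$, an edge
$x_j\to x_i$ if $i\ne j$ and $A_{ij}>0$, and an edge $x_i\to z$ if $C_i>0$. We
assume throughout that each species lies on a walk from $u$ to $z$. The
\emph{depth} $r$ is the least number of species on such a walk, and the arm is a
\emph{chain} if $r=n$. Thus a chain may have backward edges, but no shortcuts
or side branches. We write
\[
k(t)=Ce^{At}B\ge0\,,\qquad H(s)=C(sI-A)^{-1}B\,,\qquad G(s)=1/H(s)\,.
\]
Since $CA^iB=0$ for $i<r-1$ and $CA^{r-1}B>0$, we have $G=\chi/N$, where
$\chi(s)=\det(sI-A)$ and $N$ is a polynomial of degree $n-r$. Since $H$ is the
Laplace transform of $k$, we have $G>0$ and $G'>0$ on $[0,\infty)$, and
$|H(i\omega)|<H(0)$ for real $\omega\neq0$. The input $e^{\mu t}$, $\mu\ge0$,
gives $y\to cG(\mu)/\delta$. The \emph{adapted value} is $y_0=cG(0)/\delta$.
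\end{remark}

\section{Mean responses of IFFL's to fluctuating inputs}

An input is \emph{admissible} if it is positive and continuously differentiable,
with $\dot u/u$ bounded above. It has \emph{growth rate} $\mu$ if
$t^{-1}\ln u(t)\to\mu$. As in \cite{S16}, we work with the ratio $p=u/z$. Means
are denoted by
\[
\av{y}\;=\;\liminf_{t\to\infty}\frac1t\int_0^t y(s)\,ds\,.
\]
An admissible input is \emph{hidden} if it has a positive growth rate and
$\av y<y_0$ for some initial state. For all the hidden inputs that we construct,
the mean is a true limit and is the same for every initial state. Terms $O(1)$
are bounded in $t$, and may depend on the solution.

\begin{lemma}\label{lem:ratios}
For an admissible input, the functions $p$, $x_i/z$ and $y$ are bounded, and
$\delta\int_0^ty=c\int_0^tp+O(1)$.
\end{lemma}

\begin{proof}
Choose $M$ with $\dot u\le Mu$ and $\dot x(0)\le Mx(0)$. The vector
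$\xi=Mx-\dot x$ satisfies $\dot\xi=A\xi+B(Mu-\dot u)$, so it stays nonnegative.
This means that
\[
B_iu+\sum_{j\ne i}A_{ij}x_j\;\le\;(M-A_{ii})\,x_i\,.
\]
Also $C_ix_i\le z$. So the variable at the tail of any edge is at most a constant
times the variable at its head. Following paths to $z$ bounds $p$ and $x_i/z$.
The statements about $y$ follow from \eqref{sysb}.
\end{proof}

\begin{proposition}\label{prop:short}
Suppose that the arm is a chain with $n\le3$. For every admissible input and
every $\mu\ge0$,
\begin{equation}\label{eq:short}
\int_0^tp\;\ge\;G(\mu)\,t+G'(\mu)\bigl(\ln u(t)-\mu t\bigr)-O(1)\,.
\end{equation}
\end{proposition}

\begin{proof}
Number the species along a shortest path, so that $z=C_nx_n$. We have
$z^{(i)}=CA^ix$ for $i<n$ and $z^{(n)}=CA^nx+CA^{n-1}Bu$. The function
$G=\chi/CA^{n-1}B$ is a polynomial, and the Cayley--Hamilton theorem gives
$u=G(d/dt)z$. With $w=\dot z/z$,
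\[
\frac{\ddot z}{z}=w^2+\dot w\,,\qquad
\frac{z^{(3)}}{z}=w^3+\frac d{dt}\Bigl(\dot w+\frac32w^2\Bigr)\,.
\]
By Lemma~\ref{lem:ratios}, $w$ is bounded if $n\ge2$, and $\dot w$ is bounded if
$n=3$. Hence $\int_0^tp=\int_0^tG(w)+O(1)$.

The difference $\chi(w)-\chi(\mu)-\chi'(\mu)(w-\mu)$ equals $0$ for $n=1$, equals
$(w-\mu)^2$ for $n=2$, and equals
\[
(w-\mu)^2\,(w+2\mu-\tr A)
\]
for $n=3$. The last expression is nonnegative, because
$w=\dot x_3/x_3\ge A_{33}$ and the diagonal entries of $A$ are negative. So in
all cases $G(w)\ge G(\mu)+G'(\mu)(w-\mu)$. We integrate, and use
$\int_0^tw=\ln z(t)-\ln z(0)\ge\ln u(t)-O(1)$.
\end{proof}

With four stages, the same computation gives $z^{(4)}/z=w^4-\dot w^2$ plus a
total derivative. The negative term suggests that oscillating inputs can then
lower the response. To study them, let $U$ be a positive periodic $C^1$ function,
put $k_\mu(t)=e^{-\mu t}k(t)$, and define
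\[
(k_\mu*U)(t)=\int_0^\infty k_\mu(s)U(t-s)\,ds\,,\qquad
J_\mu(U)=\av{\frac U{k_\mu*U}}\,.
\]
For $\mu\ge0$ the input $e^{\mu t}U(t)$ is admissible, and
$p-U/(k_\mu*U)\to0$ from every initial state. Thus $\av y=cJ_\mu(U)/\delta$. By
continuity in $\mu$,
\begin{equation}\label{eq:criterion}
J_0(U)<G(0)\quad\Longrightarrow\quad
e^{\mu t}U(t)\ \text{ is hidden for all small }\mu>0\,.
\end{equation}

\begin{lemma}\label{lem:small}
Let $\omega>0$ be such that $G(i\omega)$ is finite and $\re G(i\omega)>G(0)$.
Suppose that $U_\eps$ has period $2\pi/\omega$ and
$U_\eps=1+\eps\cos\omega t+O(\eps^2)$ uniformly in $t$. Then $J_0(U_\eps)<G(0)$
for all small $\eps\ne0$.
\end{lemma}

\begin{proof}
Dividing $U_\eps$ by its mean changes neither $J_0$ nor the hypothesis. So we may
write $U_\eps=1+\eps f_1$ and $k*U_\eps=H(0)(1+\eps f_2)$, where $f_1,f_2$ have
mean zero. With $h=H(i\omega)/H(0)$, we have $f_1=\cos\omega t+O(\eps)$ and
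$f_2=\re(he^{i\omega t})+O(\eps)$. Therefore
\[
\frac{J_0(U_\eps)}{G(0)}=1+\eps^2\av{f_2^2-f_1f_2}+O(\eps^3)
=1-\frac{\eps^2|h|^2}2\Bigl(\re\frac1h-1\Bigr)+O(\eps^3)\,,
\]
and $\re(1/h)>1$ by assumption.
\end{proof}

\begin{lemma}\label{lem:phase}
If $r\ge4$, there is an open interval of frequencies $\omega>0$ on which
$G(i\omega)$ is finite, $\re G(i\omega)>G(0)$, and $\im G(i\omega)<0$.
\end{lemma}

\begin{proof}
Let $\varphi(\omega)=\arg\chi(i\omega)-\arg N(i\omega)$, with $\varphi(0)=0$. The
arguments are continued continuously, except that $\arg N$ jumps by $m\pi$ at an
imaginary root of multiplicity $m$. As $\omega$ goes from $0$ to $\infty$, the
net change of $\arg\chi$ is $n\pi/2$, and that of $\arg N$ is at most
$(n-r)\pi/2$. So $\varphi(\infty)\ge2\pi$, and all jumps of $\varphi$ are
downward.

Let $\omega_0\in(0,\infty]$ be maximal with $\varphi<2\pi$ on $[0,\omega_0)$. As
$\omega\uparrow\omega_0$, the phase $\varphi(\omega)$ tends to $2\pi$ from below.
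The modulus $|G(i\omega)|$ tends to a limit in $(G(0),\infty]$, by
Remark~\ref{rem:graph}. Any interval close enough to $\omega_0$ on its left has
the required properties.
\end{proof}

\begin{theorem}\label{thm:graphs}
Consider the open-loop system \eqref{sysa}--\eqref{sysb}.
\begin{enumerate}
\item[(a)] If the arm is a chain with $n\le3$, every admissible input with growth
rate $\mu\ge0$ gives $\av y\ge cG(\mu)/\delta$.
\item[(b)] If the depth is at least four, hidden inputs exist.
\item[(c)] If the arm is not a chain, hidden inputs exist once the right-hand
side of the equation of one suitable species is multiplied by a small enough
positive constant.
\end{enumerate}
Consequently, a graph excludes hidden inputs for all choices of rate constants if
and only if it is a chain of at most three species.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:ratios} and Proposition~\ref{prop:short}.
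Part (b) follows from Lemmas \ref{lem:small} and \ref{lem:phase} and
\eqref{eq:criterion}.

For (c), take a species $x_j$ that is missed by some shortest path. Let $D$ be
the identity matrix with its $j$th diagonal entry replaced by $\eta^2$, and
replace $(A,B)$ by $(DA,DB)$. The graph is unchanged. The matrix $DA$ is Hurwitz,
since a positive vector $\xi$ with $A\xi<0$ also has $DA\xi<0$. The new transfer
function is
\[
H_\eta(s)=C\,(sD^{-1}-A)^{-1}B\,,
\]
so $H_\eta(0)=H(0)$. Take $s=i\eta$ and let $\eta\downarrow0$. The $j$th diagonal
entry of $sD^{-1}-A$ becomes infinite, and the other entries tend to those of
$-A$. By block inversion, $H_\eta(i\eta)$ tends to the steady-state gain $H_*$ of
the arm with $x_j$ deleted.

The Neumann series of $(-A)^{-1}$ about its diagonal expresses $H(0)$ as a sum of
positive weights, one for each walk from $u$ to $z$. The gain $H_*$ is the part
of this sum over walks that avoid $x_j$. There are walks of both kinds, so
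$0<H_*<H(0)$. Hence $\re(1/H_\eta(i\eta))>1/H_\eta(0)$ for small $\eta$, and
Lemma~\ref{lem:small} and \eqref{eq:criterion} apply.
\end{proof}

\begin{remark}
If $\delta$ is small, the inputs just constructed even keep $y(t)<y_0$ at all
large times. Indeed, the oscillation of the limiting periodic response is at most
the integral of $cp$ over one period, which does not depend on $\delta$, whereas
$y_0-\av y$ is proportional to $1/\delta$.
\end{remark}

\section{IFFL's with several inhibitory species as controllers}

Substituting $u=e^{\mu t}$ into \eqref{sys}, with $\lambda$ constant, gives
$\lambda=\mu+\kappa cG(\mu)/\delta$. This suggests that $u$ is eliminated
whenever $\lambda$ is less than
\[
\lambda^*\;=\;\kappa y_0\;=\;\kappa cG(0)/\delta\,,
\]
and for $n=1$ that is proved in \cite{S16} by a phase-plane argument. The
calculation does not account for oscillations, and for $n>1$ that planar
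reduction is not available. The estimates on means take its place.

\subsection{Elimination and escape}

We allow any bounded continuous $\lambda(t)$, and write
$\bar\lambda=\limsup_{t\to\infty}t^{-1}\int_0^t\lambda$.

\begin{lemma}\label{lem:loop}
(i) Suppose that, for some $\alpha,\alpha'\geq0$, all admissible inputs satisfy
$\int_0^tp\ge\alpha t+\alpha'\ln u(t)-O(1)$. If
$\bar\lambda<\kappa c\alpha/\delta$, then $u\to0$ exponentially along every
positive solution of \eqref{sys}.

(ii) Let $U$ be positive, periodic and $C^1$, and let $\mu\ge0$. There is a
periodic $\lambda(t)$ with mean $\mu+\kappa cJ_\mu(U)/\delta$ for which
\eqref{sys} has a positive solution with $u=e^{\mu t}U$.
\end{lemma}

\begin{proof}
(i) Since $\dot u/u\le\lambda$, the function $u$ is admissible. By
Lemma~\ref{lem:ratios},
$\ln u(t)=\int_0^t\lambda-(\kappa c/\delta)\int_0^tp+O(1)$. Hence
\[
\Bigl(1+\frac{\kappa c\alpha'}\delta\Bigr)\ln u(t)\;\le\;
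\int_0^t\lambda-\frac{\kappa c\alpha}\delta\,t+O(1)\,.
\]

(ii) Take $x(t)=\int_0^\infty e^{As}Bu(t-s)\,ds$, so that $p=U/(k_\mu*U)$. Let
$y$ be the periodic solution of \eqref{sysb}, which is positive, and define
$\lambda=\mu+\dot U/U+\kappa y$.
\end{proof}

Part (ii) turns each hidden input constructed above into an escape with
$\bar\lambda<\lambda^*$. At depth four or more, escape is possible with no
external forcing at all.

\begin{theorem}\label{thm:closed}
(a) If the arm is a chain with $n\le3$, and $\lambda(t)$ is bounded and
continuous with $\bar\lambda<\lambda^*$, then $u\to0$ exponentially along every
positive solution of \eqref{sys}.

(b) For every arm of depth at least four and every $c>0$, there are
$\delta,\kappa>0$ and a constant $\lambda\in(0,\lambda^*)$ such that \eqref{sys}
has a positive solution along which $u$ grows exponentially.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:loop}(i) and \eqref{eq:short} with $\mu=0$.

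For (b) we use a bifurcation argument of Hopf type. Apply
Lemma~\ref{lem:loop}(ii) with $U=e^\phi$, and put
\[
K=\kappa cG(0)\,,\qquad P=\frac{H(0)\,e^\phi}{k_\mu*e^\phi}\,.
\]
The resulting periodic function $\lambda$ satisfies
$\dot\lambda+\delta\lambda=\delta\mu+\ddot\phi+\delta\dot\phi+KP$. It is
therefore constant provided that
\begin{equation}\label{eq:phi}
\ddot\phi+\delta\dot\phi+K\bigl(P-\av P\bigr)=0\,.
\end{equation}
The function $\phi=0$ solves \eqref{eq:phi} for all $\delta$, $K$ and all $\mu$
near $0$. Write $h(\omega)=H(i\omega)/H(0)$. At $\phi=0$, $\mu=0$, the
linearization multiplies $e^{ij\omega t}$ by
\[
\Delta_j=-j^2\omega^2+ij\omega\delta+K\bigl(1-h(j\omega)\bigr)\,.
\]
The rational function $R(\omega)=\omega^2/(1-\re h(\omega))$ is positive for
$\omega>0$ and asymptotic to $\omega^2$ at infinity. So for each integer $j\ge2$
the equation $R(j\omega)=R(\omega)$ has finitely many roots. Choose $\omega$ in
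the interval of Lemma~\ref{lem:phase}, outside this countable set, and let
\[
K_0=R(\omega)\,,\qquad \delta_0=K_0\im h(\omega)/\omega\,.
\]
We have $\delta_0>0$ because $\im G(i\omega)<0$. At $(\delta_0,K_0)$ we get
$\Delta_{\pm1}=0$, and $\re\Delta_j\ne0$ for $|j|\ge2$.

Now set $\phi=\eps(\cos\omega t+\zeta)$, where $\zeta$ ranges over the
$2\pi/\omega$-periodic functions of Sobolev class $W^{2,2}$ whose Fourier modes
$0,\pm1$ vanish. After division by $\eps$, the left side of \eqref{eq:phi} is a
smooth function of $(\zeta,\delta,K,\eps,\mu)$, with values in the periodic $L^2$
functions of mean zero. It vanishes at $(0,\delta_0,K_0,0,0)$.

At that point, the derivative in $\zeta$ is an isomorphism onto the modes
$|j|\ge2$, since $\Delta_j\ne0$ and $\Delta_j\sim-j^2\omega^2$. The derivative in
$(\delta,K)$ is an isomorphism onto the modes $\pm1$, since $i\omega$ and
$1-h(\omega)$ are linearly independent over $\R$. The implicit function theorem
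gives solutions $(\zeta,\delta,K)$ depending smoothly on small $(\eps,\mu)$. Each
$K$ determines a gain $\kappa>0$.

For $\mu=0$ we have $e^\phi=1+\eps\cos\omega t+O(\eps^2)$. By
Lemma~\ref{lem:small} we can fix a small $\eps\neq0$ with $J_0(e^\phi)<G(0)$.
By continuity,
\[
\frac\lambda{\lambda^*}=\frac\mu{\lambda^*}+\frac{J_\mu(e^\phi)}{G(0)}
\]
then lies in $(0,1)$ for small $\mu>0$, and $u=e^{\mu t+\phi}$ grows
exponentially.
\end{proof}

No stability is claimed for the solution in (b). What it shows is that
$\lambda<\lambda^*$ no longer guarantees elimination from every initial state.

\section{Adding more stages}

We now ask how much can be hidden, for a cascade of identical stages with
$a,b>0$:
\begin{equation}\label{cascade}
\dot x_1=-ax_1+bu\,,\qquad \dot x_i=-ax_i+bx_{i-1}\ \ (2\le i\le n)\,,\qquad
z=x_n\,.
\end{equation}
Here $G(s)=((a+s)/b)^n$. For every $\mu>-a$, the function $G(\mu)k_\mu$ is a
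dilation of the Erlang probability density
\[
E_n(t)=\frac{n^nt^{n-1}e^{-nt}}{(n-1)!}\,,\qquad t\ge0\,.
\]
Rescaling time therefore gives
\begin{equation}\label{eq:gamma}
\inf_UJ_\mu(U)=\gamma_nG(\mu)\,,\qquad\text{where}\quad
\gamma_n:=\inf_U\av{\frac U{E_n*U}}\,.
\end{equation}
The infima are over positive periodic $C^1$ functions of all periods.

\subsection{Open-loop system with identical stages}

We first check that inputs without any periodicity can do no better.

\begin{proposition}\label{prop:closing}
For the cascade \eqref{cascade}, every admissible input and every $\mu\ge0$
satisfy
\[
\int_0^tp\;\ge\;\gamma_n\Bigl[G(\mu)\,t+G'(\mu)\bigl(\ln u(t)-\mu t\bigr)\Bigr]
-O(1)\,.
\]
The infimum of $\av y$ over admissible inputs with growth rate $\mu$ is
$\gamma_n\,cG(\mu)/\delta$.
\end{proposition}

\begin{proof}
Fix $t>0$ and let $L=t+1$. Extend $p|_{[0,t]}$ to a positive $L$-periodic $C^1$
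function $\tilde p\le2+\sup p$ that equals $1$ on the middle third of $[t,L]$. On
$[0,t]$, our solution $x$ solves the periodic linear system
$\dot x=(A+\tilde pBC)x$. The transition matrix of this system over $[t,L]$ is
entrywise at least $e^{A/3}e^{(A+BC)/3}e^{A/3}$, which has positive entries since
$A+BC$ is irreducible. Together with Lemma~\ref{lem:ratios}, this shows that the
monodromy matrix $\Phi$ satisfies $\Phi x(0)\ge\eta\,u(t)\,x(0)$, with $\eta>0$
independent of $t$. Its Perron root $e^{\nu L}$ is thus at least $\eta\,u(t)$.

The corresponding positive Floquet solution has $\dot x_1>-ax_1$, so $\nu>-a$.
Its last component is $e^{\nu s}Z(s)$ with $Z$ periodic. Since $A-\nu I$ is
Hurwitz, $Z=k_\nu*U$ for $U=\tilde pZ$. By \eqref{eq:gamma} and the convexity of
$G$ on $(-a,\infty)$,
\[
\frac1L\int_0^L\tilde p\;=\;J_\nu(U)\;\ge\;\gamma_nG(\nu)\;\ge\;
\gamma_n\bigl[G(\mu)+G'(\mu)(\nu-\mu)\bigr]\,.
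\]
Multiplying by $L$ proves the inequality. The last statement follows from it,
from Lemma~\ref{lem:ratios}, and from \eqref{eq:gamma} applied to the inputs
$e^{\mu t}U$.
\end{proof}

Suppose that the input consists of unit impulses spaced $T$ apart. Each impulse
meets the inhibitor left by its predecessors, at level $\sum_{j\ge1}E_n(jT)$. For
large $n$ the density $E_n$ has a narrow peak near $t=1$. With $T$ close to $1$,
each burst therefore arrives at the peak of the inhibition caused by the previous
one. This motivates the definitions
\[
S_n=\sup_{T>0}\ T\sum_{j\ge1}E_n(jT)\,,\qquad
\beta_n=\frac1{E_n(1)}=\frac{(n-1)!\,e^n}{n^n}\sim\sqrt{\frac{2\pi}n}\,.
\]
Replacing $T$ by $T/n$ puts $S_n$ in the form given in the introduction.

\begin{theorem}\label{thm:long}
We have $\gamma_1=\gamma_2=\gamma_3=1$. For all $n\ge4$, we have $\gamma_n<1$ and
\begin{equation}\label{eq:bounds}
\frac{27}{2e^3}\,\beta_n\;\le\;\gamma_n\;\le\;\frac1{S_n}\;<\;\beta_n\,.
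\end{equation}
There is an $n_0$ such that $\gamma_n=1/S_n$ for all $n\ge n_0$. Moreover,
$\gamma_n/\beta_n\to1$ exponentially fast as $n\to\infty$.
\end{theorem}

The proof needs two lemmas. In both, $n$ is large and all unspecified constants
are absolute. The symbol $\epsilon_j$ stands for $e^{-\eta nj}$, where the
absolute constant $\eta>0$ may decrease from one occurrence to the next. Thus
$\epsilon_j$ absorbs factors polynomial in $n$ and $j$, and we may write
$\sum_{i\ge j}\epsilon_i\le\epsilon_j$ and $\epsilon_j\le\epsilon_{j+1}$ for
$j\ge1$. Let
\[
f(h)=\bigl(he^{1-h}\bigr)^{n-1}\le1\,,\qquad\text{so that}\qquad
\beta_nE_n(h)=f(h)\,e^{1-h}\,.
\]
Directly from this formula,
\begin{equation}\label{eq:f}
\begin{gathered}
f(h)\le\epsilon_1\ \text{ if }|h-1|\ge\tfrac14\,,\qquad
f(h)\le\epsilon_1h^2\ \text{ if }h\le\tfrac12\,,\\
f(h)+|f'(h)|+|f''(h)|\le\epsilon_j\ \text{ if }j\ge2\text{ and }
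h\ge\tfrac{3j-1}4\,.
\end{gathered}
\end{equation}
The first lemma optimizes over trains with spacing $\ell$ and strength $m$.
Define
\[
\Psi(\ell,m)=\sum_{j\ge1}m\,f(j\ell)\,e^{1-jm}\,,\qquad\Theta=\beta_nS_n\,.
\]

\begin{lemma}\label{lem:tau}
For large $n$, the maximum of $\Psi$ on $(0,\infty)^2$ equals $\Theta$ and is
attained at a point $(\tau,\tau)$. We have $|\tau-1|\le\epsilon_1$ and
$1<\Theta\le1+\epsilon_1$.
\end{lemma}

\begin{proof}
Put $T=((n-1)\ell+m)/n$. Then
$\Psi(\ell,m)=e^nm\ell^{n-1}\sum_jj^{n-1}e^{-jnT}$, which is at most $\Psi(T,T)$
by the inequality of arithmetic and geometric means. On the diagonal,
\[
\Psi(T,T)=\beta_nT\sum_jE_n(jT)=\sum_j\frac1j\bigl(jTe^{1-jT}\bigr)^n\,.
\]
So $\sup\Psi=\Theta\ge\Psi(1,1)>1$. The function $\beta_nE_n$ is unimodal, with
integral $\beta_n\to0$ and maximum $e(1-1/n)^{n-1}\to1$. Comparing the sum with
the integral gives $\Psi(T,T)\le\beta_n+T\max\beta_nE_n<1$ for $T\le3/4$. For
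$T\ge3/4$ the terms with $j\ge2$ add up to at most $\epsilon_1$, and
$\Psi(T,T)\to0$ as $T\to\infty$. Hence the supremum is attained at some $\tau$,
it is at most $1+\epsilon_1$, and $(\tau e^{1-\tau})^n\ge1-\epsilon_1$. The last
inequality gives $|\tau-1|\le\epsilon_1$.
\end{proof}

The second lemma compares an arbitrary waveform with the best train, by means of
a positive supersolution as in the Collatz--Wielandt bound. Let $q$ be positive
and continuous on $\R$, let $Q$ be a primitive of $q$, and write $q(I)=\int_Iq$.
Define
\[
\sigma(t)=\min\bigl\{Q(t+\tfrac12),\,Q(t)+3\bigr\}\,,\qquad
F(t,s)=f(s-t)\,e^{1-\sigma(s)+\sigma(t)}\quad(s>t)\,.
\]
Since $Q\le\sigma\le Q+3$ and $\int_t^\infty e^{Q(t)-Q(s)}q(s)\,ds\le1$, every
measurable set $I\subset(t,\infty)$ satisfies
\begin{equation}\label{eq:crude}
\int_IF(t,s)q(s)\,ds\;\le\;e^4\min\{1,q(I)\}\,\sup_{s\in I}f(s-t)\,.
\end{equation}

\begin{lemma}\label{lem:super}
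There is an $n_0$ such that, for every $n\ge n_0$ and every positive continuous
$q$, some measurable $g:\R\to[\frac12,2]$ satisfies
\begin{equation}\label{eq:super}
\int_t^\infty F(t,s)\,g(s)\,q(s)\,ds\;\le\;\Theta\,g(t)
\qquad\text{for all }t\,.
\end{equation}
\end{lemma}

\begin{proof}
We describe $q$ to the right of $t$ by a sequence of spacings and masses. We then
take $g$ to be $1$ plus a small correction, chosen to cancel the first-order
effect of their deviations from $(\tau,\tau)$.

\medskip\noindent\emph{Step 1: the coefficients of the correction.}
For $(\ell_i,m_i)\in[\frac34,\frac54]\times[\frac12,2]$, put
$\xi_i=(\ell_i-\tau,\,m_i-\tau)$ and
\[
\psi_j(\xi_1,\ldots,\xi_j)=m_j\,f(\ell_1+\cdots+\ell_j)\,e^{1-m_1-\cdots-m_j}\,.
\]
Let $w_j=\psi_j(0)$, let $D_{ij}\in\R^2$ be the gradient of $\psi_j$ with respect
to $\xi_i$ at $0$, and let $\Lambda_i=\sum_{j\ge i}D_{ij}$. By
Lemma~\ref{lem:tau},
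\[
\sum_jw_j=\Theta\,,\qquad\sum_i\Lambda_i=\nabla\Psi(\tau,\tau)=0\,.
\]
For $j\ge2$, \eqref{eq:f} bounds $\psi_j$ and its first and second derivatives by
$\epsilon_j$. The two identities then give $|w_1-1|\le\epsilon_1$ and
$|D_{11}|\le\epsilon_1$. Define $\alpha_l\in\R^2$, $l\ge1$, recursively by
\begin{equation}\label{eq:alpha}
\Theta\alpha_l=\Lambda_l+\sum_{j=1}^{l-1}w_j\,\alpha_{l-j}\,.
\end{equation}
Summing over $l\le L$ and using both identities, we get
\[
\Theta\alpha_L=-\sum_{l>L}\Lambda_l
-\sum_{i=1}^{L-1}\Bigl(\sum_{j>i}w_j\Bigr)\alpha_{L-i}\,.
\]
For some $\theta=e^{-\eta n}$, both $|\sum_{l>i}\Lambda_l|$ and $\sum_{j>i}w_j$
are at most $\theta^i$ for all $i\ge1$. Induction gives
$|\alpha_L|\le2^{L-1}\theta^L$, that is, $|\alpha_L|\le\epsilon_L$.

\medskip\noindent\emph{Step 2: definition of $g$.}
Start a Markov chain at $t_0=t$. Given $t_{j-1}$, let
\[
W_j=(t_{j-1}+\tfrac34,\ t_{j-1}+\tfrac54]\,,\qquad m_j=q(W_j)\,.
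\]
If $m_j\in[\frac12,2]$, draw $t_j$ from $W_j$ with density $q/m_j$. In that case
let $\ell_j=t_j-t_{j-1}$, define $\xi_j$ as in Step 1, and put
\begin{gather*}
I_j=(t_{j-1}+\tfrac12,\ t_j+\tfrac12]\supset W_j\,,\qquad
\rho_j=\min\{1,\ q(I_j\setminus W_j)\}\,,\\
d_j=\min\bigl\{1,\ n(\ell_j-\tau)^2+(m_j-\tau)^2+\rho_j\bigr\}\,.
\end{gather*}
If $m_j\notin[\frac12,2]$, stop, and put $\xi_i=0$ and $d_i=1$ for all $i\ge j$.
Let $M\le\infty$ be the number of points drawn. In all cases $|\xi_j|^2\le2d_j$.
With $\E$ denoting expectation for the chain started at $t$, define
\begin{gather*}
\Gamma_j=\sum_{i\ge1}\bigl(\alpha_i\cdot\xi_{j+i}-n^{-i}d_{j+i}\bigr)\,,\qquad
g_0(t)=\int_t^{t+1/2}F(t,s)q(s)\,ds\,,\\
g(t)=1+2g_0(t)+\E\,\Gamma_0\,.
\end{gather*}
By \eqref{eq:f} and \eqref{eq:crude}, $g_0\le\epsilon_1$. Thus $g=1+O(1/n)$,
uniformly in $t$ and $q$.

\medskip\noindent\emph{Step 3: the case $m_1\notin[\frac12,2]$.}
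For $s\in W_1$ we have
$\sigma(s)-\sigma(t)\ge\min\{m_1,\ 3+Q(s)-Q(t+\frac34)\}$. Therefore
\[
\int_{W_1}F(t,s)q(s)\,ds\;\le\;\int_0^{m_1}e^{1-\min\{m_1,\,3+v\}}\,dv\,.
\]
The right side equals $m_1e^{1-m_1}$ if $m_1\le3$, and is at most $4e^{-2}$
otherwise. In the present case it is less than $0.83$. The rest of $(t,\infty)$
contributes at most $\epsilon_1$, by \eqref{eq:f} and \eqref{eq:crude}. Since
$g=1+O(1/n)$ and $\Theta>1$, \eqref{eq:super} holds for large $n$. From now on
$m_1\in[\frac12,2]$, so $M\ge1$.

\medskip\noindent\emph{Step 4: reduction to an inequality for sequences.}
Let $V_1=\psi_1(\xi_1)e^{-\rho_1}$, let $V_j=\psi_j(\xi_1,\ldots,\xi_j)$ for
$2\le j\le M$, and let $V_j=0$ for $j>M$. Thus $V_1\le1$, and $V_j\le\epsilon_j$
for $j\ge2$. We partition $(t,\infty)$ as follows, and estimate each contribution
to the left side of \eqref{eq:super}, using $g\le2$, \eqref{eq:f} and
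\eqref{eq:crude}.
\begin{enumerate}
\item The interval $(t,t+\frac12]$ contributes at most $2g_0(t)$.
\item For $j\le M$, the set $I_j\setminus W_j$ contributes at most
$\epsilon_j\rho_j\le\epsilon_jd_j$. Indeed, on this set $|s-t-1|\ge\frac14$ if
$j=1$, and $s-t\ge(3j-1)/4$ if $j\ge2$.
\item If $M<\infty$, the ray $(t_M+\frac12,\infty)$ likewise contributes at most
$\epsilon_{M+1}=\epsilon_{M+1}d_{M+1}$.
\item For $j\le M$, the window $W_j$ contributes exactly the conditional
expectation of $m_jF(t,t_j)g(t_j)$ given $t_0,\ldots,t_{j-1}$. The event $j\le M$
is determined by these earlier points.
\end{enumerate}
We claim that $m_jF(t,t_j)\le V_j$ for $j\le M$. We have
$\sigma(t)\le Q(t+\frac12)$. Also $\sigma(t_j)\ge Q(\sup W_j)$, because
$t_j+\frac12\ge\sup W_j$ and $m_j\le2$. The windows $W_1,\ldots,W_j$ are disjoint
subsets of $(t+\frac12,\sup W_j]$, so
$\sigma(t_j)-\sigma(t)\ge m_1+\cdots+m_j$. For $j=1$ we have the better bound
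$\sigma(t_1)-\sigma(t)\ge\min\{q(I_1),3\}\ge m_1+\rho_1$. This proves the claim.

By the Markov property, $g(t_j)=1+2g_0(t_j)+\E[\Gamma_j\mid t_0,\ldots,t_j]$ for
$j\le M$. Since $(t_j,t_j+\frac12]\subset I_j$, \eqref{eq:f} and \eqref{eq:crude}
give
\[
g_0(t_j)\le\epsilon_1\Bigl(\rho_j+\int_{W_j}(s-t_j)^2q(s)\,ds\Bigr)\,.
\]
Conditionally on $t_0,\ldots,t_{j-1}$, the last integral has expectation
$2m_j\operatorname{Var}(\ell_j)$, which is at most the expectation of
$4(\ell_j-\tau)^2\le8d_j$. It follows that
$\E[V_j\,g_0(t_j)]\le\epsilon_j\,\E\,d_j$. Adding all contributions and taking
expectations,
\begin{equation}\label{eq:reduced}
\int_t^\infty F(t,s)g(s)q(s)\,ds\;\le\;
2g_0(t)+\E\sum_j\bigl[V_j(1+\Gamma_j)+\epsilon_jd_j\bigr]\,.
\end{equation}
For large $n$ we have $\epsilon_j\le n^{-j}$ for all $j$. As $\Theta>1$, it
remains to show that, along every path of the chain,
\begin{equation}\label{eq:path}
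\sum_jV_j(1+\Gamma_j)\;\le\;\Theta(1+\Gamma_0)-\sum_ln^{-l}d_l\,.
\end{equation}

\medskip\noindent\emph{Step 5: proof of \eqref{eq:path}.}
For $j\ge2$,
\begin{equation}\label{eq:Vj}
\Bigl|V_j-w_j-\sum_{i\le j}D_{ij}\cdot\xi_i\Bigr|\;\le\;
\epsilon_j\sum_{i\le j}d_i\,.
\end{equation}
This is Taylor's theorem if $j\le M$, and it holds for $j>M$ because then
$d_j=1$.

For $j=1$, the Hessian of $\ln\psi_1$ is
$-\operatorname{diag}\bigl((n-1)/\ell_1^2,\ 1/m_1^2\bigr)$. Hence
\[
V_1=w_1\,e^{D_{11}\cdot\xi_1/w_1}\,e^{-Y}\,,
\]
where $Y$ lies between two positive constant multiples of
$n(\ell_1-\tau)^2+(m_1-\tau)^2+\rho_1$. Consequently $1-e^{-Y}$ lies between two
positive constant multiples of $d_1$. The factor $w_1e^{D_{11}\cdot\xi_1/w_1}$
lies in $[\frac12,2]$, and differs from $w_1+D_{11}\cdot\xi_1$ by at most
$\epsilon_1d_1$. So there are constants $c_0,c_1>0$ with
\begin{equation}\label{eq:V1}
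-c_1d_1\;\le\;V_1-w_1-D_{11}\cdot\xi_1\;\le\;-c_0d_1\,.
\end{equation}

We split the left side of \eqref{eq:path} into three sums. First, by
\eqref{eq:Vj} and \eqref{eq:V1},
\[
\sum_jV_j\;\le\;\Theta+\sum_l\Lambda_l\cdot\xi_l-c_0d_1+\sum_l\epsilon_ld_l\,.
\]
Second, the same estimates give $|V_1-w_1|=O(\sqrt{d_1})$, and
$|V_j-w_j|\le\epsilon_j\sum_{l\le j}\sqrt{d_l}$ for $j\ge2$. Thus
$|V_j-w_j|\,|\alpha_i\cdot\xi_{j+i}|\le\epsilon_{j+i}\sum_{l\le j+i}d_l$ for all
$i,j\ge1$, and so
\[
\sum_{i,j}V_j\,\alpha_i\cdot\xi_{j+i}\;\le\;
\sum_{i,j}w_j\,\alpha_i\cdot\xi_{j+i}+\sum_l\epsilon_ld_l\,.
\]
Third, all $V_j$ are nonnegative and $V_1\ge\frac12-c_1d_1$, so
\[
-\sum_{i,j}V_j\,n^{-i}d_{j+i}\;\le\;
-\frac12\sum_{l\ge2}n^{1-l}d_l+\frac{2c_1}n\,d_1\,.
\]
By \eqref{eq:alpha}, the terms linear in $\xi$ in these three bounds add up to
$\Theta\sum_l\alpha_l\cdot\xi_l$. Therefore
$\Theta(1+\Gamma_0)-\sum_jV_j(1+\Gamma_j)$ is at least
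\[
\Bigl(c_0-\frac{2c_1+\Theta}n-\epsilon_1\Bigr)d_1
+\sum_{l\ge2}\Bigl(\bigl(\tfrac n2-\Theta\bigr)n^{-l}-\epsilon_l\Bigr)d_l\,.
\]
For large $n$ the coefficient of each $d_l$ exceeds $n^{-l}$. This proves
\eqref{eq:path}, and \eqref{eq:super} follows from \eqref{eq:reduced}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Constant $U$ gives $\gamma_n\le1$. Equality for $n\le3$ follows from
Proposition~\ref{prop:short}, and strict inequality for $n\ge4$ from Lemmas
\ref{lem:small} and \ref{lem:phase}. The function
$\beta_nE_n(h)=(he^{1-h})^{n-1}e^{1-h}$ is nonincreasing in $n$, so
$\gamma_n/\beta_n$ is nondecreasing. Its value at $n=3$ is $27/(2e^3)$, which
gives the lower bound in \eqref{eq:bounds}.

For the upper bound, take smooth positive $T$-periodic functions $U$, with unit
integral over a period, that concentrate at the multiples of $T$. Extended by
zero to negative times, $E_n$ is continuous for $n\ge2$. So $E_n*U$ converges
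uniformly to the positive continuous function $\sum_{j\in\mathbb Z}E_n(t+jT)$,
and
\[
\av{\frac U{E_n*U}}\;\longrightarrow\;\frac1{T\sum_{j\ge1}E_n(jT)}\,.
\]
Hence $\gamma_n\le1/S_n$. Taking $T=1$ shows that $S_n>1/\beta_n$.

Now let $n\ge n_0$, and let $U$ be any positive periodic $C^1$ function. Put
$Z=E_n*U$ and $q=S_nU/Z$. We must show that $\av q\ge1$. Take $\sigma$, $F$ and
$g$ as in Lemma~\ref{lem:super}, and let $X(t)=Z(t)e^{t-\sigma(t)}$. The identity
$\Theta Z=(\beta_nE_n)*(qZ)$ becomes
\[
\Theta X(s)=\int_{-\infty}^sF(t,s)X(t)q(t)\,dt\,.
\]
Suppose that $\av q<1$. Since $\sigma(t)=\av q\,t+O(1)$, the function $X$ decays
exponentially as $t\to-\infty$, and $\mathcal I=\int_{-\infty}^0Xgq$ is finite.
Exchanging the order of integration and using \eqref{eq:super},
\[
\Theta\,\mathcal I=\int_{-\infty}^0X(t)q(t)\int_t^0F(t,s)g(s)q(s)\,ds\,dt
\;<\;\Theta\,\mathcal I\,.
\]
The inequality is strict because the omitted integral over $s>0$ is positive.
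This contradiction proves that $\gamma_n=1/S_n$. Finally,
$\gamma_n/\beta_n=1/\Theta$, which tends to $1$ exponentially fast by
Lemma~\ref{lem:tau}.
\end{proof}

Whether evenly spaced bursts are optimal for every $n\ge4$ is left open.

\subsection{Closed-loop system with identical stages}

For the cascade, the steady-state threshold is
$\lambda^*=(\kappa c/\delta)(a/b)^n$. The threshold that is valid for
time-varying growth rates is $\gamma_n\lambda^*$.

\begin{corollary}
Consider \eqref{sys} with the arm \eqref{cascade}, for any $n\ge1$. If
$\lambda(t)$ is bounded and continuous and $\bar\lambda<\gamma_n\lambda^*$, then
$u\to0$ exponentially along every positive solution. For every $\eps>0$, there is
a continuous periodic $\lambda(t)$ with mean less than $\gamma_n\lambda^*+\eps$
for which some positive solution has $u$ growing exponentially.
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{lem:loop}(i) and
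Proposition~\ref{prop:closing} with $\mu=0$. For the second, choose $U$ with
$J_0(U)$ close to $\gamma_nG(0)$, and apply Lemma~\ref{lem:loop}(ii) with a small
$\mu>0$.
\end{proof}

The escaping schedules may change sign, and we impose no bound on their
amplitude. Within this class, the length of the arm has a large effect. Take
$a=b$, so that all cascades have the same adapted value and the same steady-state
threshold $\lambda^*=\kappa c/\delta$. With one, two or three stages, every
schedule with mean below $\lambda^*$ leads to elimination. With $n$ stages and
$n$ large, the guarantee extends only to
$\lambda^*/S_n\sim\lambda^*\sqrt{2\pi/n}$.

\end{document}
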